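# Single-Sample Prophet Inequalities for Online Stochastic Knapsack and Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Zhang (2022) gave a policy for online stochastic knapsack and assignment that earns a fraction $1/(3+e^{-2})\approx0.319$ of the standard LP relaxation, and proved this fraction optimal. Their policy needs the distribution of every query. They asked what can be guaranteed against the prophet itself, and what can be guaranteed from samples. We address both questions for independent queries whose arrival order is fixed independently of the samples and realizations.

For one knapsack with fixed sizes and arbitrary reward distributions, we show that a single sample per query suffices to earn $1/3$ of the prophet's expected reward. The same holds with random sizes under non-homogeneous Poisson arrivals, given one sample path. To our knowledge this exceeds every published guarantee for these models, including those that assume known distributions. No online contention resolution scheme can guarantee more. The policy moves between Pareto-optimal packings along a reversible Markov chain. For fixed sizes it runs in polynomial time at an arbitrarily small constant loss.

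For the general online assignment problem, with any number of knapsacks and jointly random rewards and sizes, we show that a single sample per query suffices for a guarantee of $3/10$. This second policy takes exponential time. Its analysis rests on a new linear invariant for the best-fit rule.

## 1. Introduction

A carrier selling cargo space or a clinic booking appointments must accept or decline each request before seeing the next. Prophet inequalities measure the cost of deciding this way rather than in hindsight. Most of them assume that the demand distributions are known, whereas the decision-maker may have only one earlier record of demand. We study two problems under this restriction.

**Online knapsack.** Queries arrive one by one, each with a reward and a size. The queries served must fit in one unit of capacity. In the classical knapsack prophet inequality, the sizes are fixed and the rewards are independent (Feldman et al. 2021). In the continuous-time version, queries with random rewards and sizes arrive as a Poisson process (Kleywegt and Papastavrou 1998).

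**Online assignment.** There are several knapsacks, called resources. A query has a random reward and a random size for each resource, and at most one resource can serve it.

Jiang et al. (2022) obtained the guarantee $1/(3+e^{-2})$ for online assignment with known distributions. They rounded an LP relaxation with an online contention resolution scheme (OCRS), and showed that no policy does better relative to that LP. Their hard instance has one knapsack and fixed sizes. They proposed two directions for further work: comparing directly with the prophet, and replacing distributions by samples.

### 1.1 Scope of this Paper

Our policies receive one independent sample of each query and know nothing else about the distributions. The distributions may differ across queries, rewards may be unbounded, and a single query may fill a knapsack.

The arrival order is arbitrary and need not be known in advance. It must not depend on the samples, the realizations or the policy's random choices. We compare with the prophet, who sees all realizations before deciding.

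### 1.2 Contribution of this Paper

**Online knapsack.** We obtain the guarantee $1/3$ from one sample when sizes are fixed (Theorem 1). We obtain it from one sample path under Poisson arrivals with random sizes (Theorem 3). For fixed sizes and any fixed $\varepsilon>0$, the guarantee $1/3-2\varepsilon$ is attainable in polynomial time (Theorem 4).

**Online assignment.** We obtain the guarantee $3/10$ from one sample, for any number of resources and any joint distributions of rewards and sizes (Theorem 2). This is within $0.02$ of the guarantee of Jiang et al. with known distributions. The policy takes exponential time.

| Model | Jiang et al., known distributions | This paper, one sample |
|---|---|---|
| One knapsack, fixed sizes | 0.319 | **1/3** |
| One knapsack, Poisson arrivals, random sizes | 0.319 (by discretizing time) | **1/3** |
| Many knapsacks, random sizes | 0.319 | **3/10** |

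*Table 1. Guarantees relative to the prophet.*

**Significance of the constant 1/3.** Because of the upper bound of Jiang et al., Theorem 1 cannot be proved by comparison with the standard LP. One could strengthen that LP by using the exact convex hull of the feasible sets. Proposition 1 shows that no policy earns more than $1/3$ of this stronger relaxation in the worst case, even with known distributions. One sample therefore gives as large a guarantee as any OCRS could give with full information.

We do not claim that $1/3$ or $3/10$ is optimal against the prophet. The single-item problem gives an upper bound of $1/2$.

### 1.3 Roadmap

Section 2 defines the problems, explains the techniques and discusses related work. Section 3 treats online knapsack, and Section 4 treats online assignment. Section 5 covers Poisson arrivals and running time. Section 6 concludes. The appendix contains the remaining proofs.

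## 2. Problem Formulations and New Techniques

### 2.1 Problem Formulation

There are $m$ resources, each of capacity 1, and $T$ queries, labeled in order of arrival. Query $t$ has a type $z_t=(r_{tj},d_{tj})_{j=1}^m$, with rewards $r_{tj}\ge0$ and sizes $d_{tj}\in(0,1]$. The types are drawn independently from unknown distributions $F_1,\dots,F_T$.

Before the first arrival, the policy receives independent samples $z'_t\sim F_t$. When query $t$ arrives, the policy sees its identity and its type. It then irrevocably rejects the query or serves it with one resource that has enough capacity left.

Let $V^{\mathrm{off}}(z)$ be the largest reward of a feasible assignment for the profile $z$. A policy has *guarantee* $\gamma$ if its expected reward is at least $\gamma\,\mathbb E[V^{\mathrm{off}}(z)]$ on every instance. We also use the *hindsight LP*

$$
\mathrm{LP}(z)=\max\Big\{\sum_{t,j}r_{tj}y_{tj}\;:\;\sum_t d_{tj}y_{tj}\le1\ \ \forall j,\quad \sum_j y_{tj}\le1\ \ \forall t,\quad y\ge0\Big\}.
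$$

Clearly $\mathrm{LP}(z)\ge V^{\mathrm{off}}(z)$. This LP is solved on a realized profile, whereas the LP of Jiang et al. imposes capacities only in expectation.

*Online knapsack with fixed sizes* is the case in which $m=1$ and each size $d_t$ is deterministic. The samples then reveal all the sizes.

### 2.2 Reduction to Fixed Pairs

We can generate the input by drawing two independent types $z_t^0,z_t^1\sim F_t$ and an independent fair bit $\sigma_t$ for each $t$. The sample is $z_t^{\sigma_t}$ and the real type is $z_t^{1-\sigma_t}$. For $\xi\in\{0,1\}^T$, write $z(\xi)=(z_t^{\xi_t})_{t\le T}$.

All our analyses hold for every fixed choice of the pairs. This is the two-sided game of Googol of Correa et al. (2020). Given the pairs, the real profile has the same distribution as $z(\sigma)$. It therefore suffices to compare the policy with $\mathbb E_\sigma[V^{\mathrm{off}}(z(\sigma))]$.

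### 2.3 New Techniques for Online Knapsack

Our policy keeps a vector of rewards, initially the samples, and a feasible plan for that vector. At each arrival it may replace the sample by the real reward and change the status of the arriving query in the plan. It never changes the status of another query.

The plan cannot simply be an optimal packing. If a query of the optimal packing disappears, the rest of that packing need not remain optimal. Pareto-optimal packings behave better. If no smaller set is worth as much as $A\cup\{t\}$, then no smaller set avoiding $t$ is worth as much as $A$.

We therefore choose the plan from the whole Pareto frontier. Each packing is weighted by the amount by which it improves on its predecessor. The reward of such a packing is at least half the optimum on average. We give these packings total probability at most $2/3$ and leave the rest on the empty plan, which is needed for queries that the sample missed. This accounts for the constant $1/3$.

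One difficulty remains. The policy may have to serve a query whose real reward is below its sample, because dropping that query would leave the frontier. An exchange inequality (Lemma 3) shows that these losses are repaid by planned queries whose real reward exceeds the sample.

**Comparison to Aminian et al. (2026) and Abdi et al. (2026).** Aminian et al. simulate a feasible set and update it one element at a time while preserving its distribution. With known distributions, their scheme gives $1/4$ for knapsack. Abdi et al. use reversible exchanges between sampled and real elements for matroids. Our chain belongs to the same family. Its new ingredients are the weights on the Pareto frontier and the exchange inequality. The frontier is the list of undominated solutions of Nemhauser and Ullmann (1969), and the transition rule is that of Metropolis et al. (1953).

### 2.4 New Techniques for Online Assignment

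The best-fit rule of Jiang et al. serves a query on the fullest sample paths on which it fits, up to total probability $\gamma$. This requires the distribution of the current load. With one sample we can compute a conditional distribution instead. Both members of every past pair have been seen, so we can average over which of them was real while keeping the remaining samples fixed.

After each arrival, the conditioning on one more bit is removed. Two load distributions are then averaged, so the analysis needs an invariant that survives averaging.

**Comparison to Cristi and Zhang (2026).** They obtain the single-sample guarantee $1/2$ for XOS combinatorial auctions. Their rule reshuffles past values with their samples to compute a tentative allocation, and then thins it to a fixed acceptance probability. We take this outline from them. In their setting a resource is either free or taken, while a knapsack requires control of an entire load distribution.

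**Comparison to Jiang et al. (2022).** We use their best-fit rule but cannot use their invariant. It has the form $u\le e^{-v}$, where $u$ and $v$ are normalized probabilities of two load intervals. The points $(u,v)=(1,0)$ and $(e^{-2},2)$ satisfy it, but their midpoint does not. We replace it by a family of linear inequalities (Lemma 4).

### 2.5 Further Related Work

**Knapsack with known distributions.** Dütting et al. (2020) obtained the guarantee $1/5$ with static prices. Ma et al. (2025) obtained $1/3$ relative to the LP when the arrival order is reversed with probability one half. Our results need no randomness in the order.

**Samples.** Azar et al. (2014) initiated the study of single-sample prophet inequalities, and Rubinstein et al. (2020) obtained the optimal $1/2$ for one item. For *fractional* knapsack, Chawla and Dang (2026) prove the guarantee $1/2$ for fixed pairs. They credit the algorithm and the independent-sample result to Nuti, Reiffenhäuser and Sayutina, whose work on single-sample knapsack we know only through that account. Ghuge et al. (2025) obtain near-optimal single-sample guarantees when capacities are large.

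**Random order.** The knapsack secretary problem has a random arrival order and no samples. Balkanski et al. (2026) obtain the guarantee $0.178$ for it.

## 3. Results for Online Knapsack

In this section $m=1$ and the sizes are fixed. For $A\subseteq[T]$ and a reward vector $x\in\mathbb R_+^T$, write $d(A)=\sum_{t\in A}d_t$ and $x(A)=\sum_{t\in A}x_t$. A set is *feasible* if $d(A)\le1$. Let $P(x)$ be the largest reward of a feasible set. We write $A+t$ and $A-t$ for adding and removing a query, and $u^+=\max\{u,0\}$.

### 3.1 Algorithm and Interpretation

Write $A\prec B$ if the pair $(d(A),\sum_{t\in A}2^t)$ is lexicographically smaller than the corresponding pair for $B$. This is a strict total order. It starts with $\emptyset$, and the feasible sets form an initial segment. For $t\notin A\cup B$,

$$
A\prec A+t,\qquad\qquad B\prec A\iff B+t\prec A+t. \tag{1}
$$

**Definition 1 (Gaps and weights).** The *gap* of a nonempty feasible set $A$ is

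$$
g(x,A)=\Big(x(A)-\max_{B\prec A}x(B)\Big)^+ .
$$

Infeasible sets have gap 0. The *weights* are

$$
w(x,A)=\min\Big\{\frac13,\ \frac{2g(x,A)}{3P(x)}\Big\}\quad(A\ne\emptyset),\qquad\qquad w(x,\emptyset)=1-\sum_{A\ne\emptyset}w(x,A).
$$

If $P(x)=0$, all the weight is placed on $\emptyset$.

The gaps are the increments of a running maximum, so they sum to $P(x)$. Hence $w(x,\cdot)$ is a probability distribution on feasible sets, and $w(x,\emptyset)\ge1/3$.

> **Algorithm 1 (Pareto exchange policy)**
>
> 1. Let $x$ be the vector of sample rewards. Draw a plan $S$ from $w(x,\cdot)$.
> 2. When query $t$ arrives with reward $r_t$, let $x'$ be $x$ with coordinate $t$ replaced by $r_t$.
>    - If $r_t>x_t$ and $t\notin S$, propose $S'=S+t$.
>    - If $r_t<x_t$ and $t\in S$, propose $S'=S-t$.
>    - If there is a proposal, replace $(x,S)$ by $(x',S')$ with probability $\min\{1,\,w(x',S')/w(x,S)\}$. In all other cases keep both $x$ and $S$.
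>    - Serve query $t$ if and only if it now belongs to $S$.

**Remarks about Algorithm 1.**

1. The plan always has positive weight and is therefore feasible. The status of query $t$ changes only at step $t$, so the set of served queries equals the final plan.
2. The vector $x$ may keep the sample of a query after that query has arrived. The policy collects the real reward regardless.

### 3.2 Proof of Guarantee

We first show that the initial plan is valuable.

**Lemma 1.** *For every $x$, we have $\sum_S w(x,S)\,x(S)\ge P(x)/3$.*

Next we compare the reward collected with the reward of the initial plan. Fix the pairs, and let $x(\xi)$ be the reward vector of $z(\xi)$. Let $l_t\le h_t$ be the two rewards in pair $t$. Given the other bits $\xi_{-t}$, let $x^L$ and $x^H$ be the reward vectors with $l_t$ and $h_t$ in coordinate $t$. Define

$$
\Delta_t(\xi_{-t})=\sum_{A\not\ni t}\Big[\,w(x^L,A+t)-\big(w(x^H,A+t)-w(x^L,A)\big)^+\Big]. \tag{2}
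$$

The first term counts plans in which query $t$ is served at a reward above its sample. The second counts plans in which it is served at a reward below its sample.

**Lemma 2.** *Run Algorithm 1 with any family of distributions $w(x,\cdot)$ on feasible sets. For fixed pairs, its expected reward equals*

$$
\mathbb E_\sigma\Big[\sum_S w(x(\sigma),S)\sum_{t\in S}x_t(\sigma)\Big]+2^{-T}\sum_{t=1}^T\sum_{\xi_{-t}}(h_t-l_t)\,\Delta_t(\xi_{-t}). \tag{3}
$$

**Lemma 3 (Exchange inequality).** *For the weights of Definition 1, $\Delta_t(\xi_{-t})\ge0$ for all $t$ and $\xi_{-t}$.*

The proofs are in Appendix A. By Lemma 1, the first term of (3) is at least $\mathbb E_\sigma[P(x(\sigma))]/3$. By Lemma 3, the second term is nonnegative. Averaging over the pairs gives our first theorem.

**Theorem 1.** *For online knapsack with fixed sizes and independent rewards, Algorithm 1 has guarantee $1/3$ using one sample per query.*

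### 3.3 A Limit for Ex-ante Relaxations

Let $\mathrm{UP}^*$ be the maximum of $\sum_t\mathbb E[r_t\,y_t(r_t)]$ over functions $y_t:\mathbb R_+\to[0,1]$ such that the vector $(\mathbb E[y_t(r_t)])_t$ lies in the convex hull of the indicator vectors of feasible sets. An OCRS for this polytope that accepts each active query with probability $\gamma$ earns $\gamma\,\mathrm{UP}^*$.

**Proposition 1.** *For each integer $k\ge2$, there is an instance with fixed sizes on which $\mathrm{UP}^*\ge3-2/k$, while every policy earns at most $1+1/k$ in expectation, even if it knows the distributions.*

The proof is in Appendix A.4. It follows that no knapsack OCRS guarantees more than $1/3$, whichever relaxation of the feasible sets it uses.

## 4. Results for Online Assignment

We now allow any number of resources and random sizes. Throughout this section $\gamma=3/10$.

### 4.1 Algorithm and Interpretation

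We first state the best-fit rule as an operation on load distributions.

**Definition 2 (Best fit).** Let $\nu$ be a finitely supported distribution on $[0,1]$ with $\nu(\{0\})\ge\gamma$, and let $d\in(0,1]$. Let $\eta\le1-d$ be the largest support point with $\nu[\eta,1-d]\ge\gamma$. The *best-fit rule for $(\nu,d)$* selects a load $X$

- with probability 1 if $\eta<X\le1-d$;
- with probability $(\gamma-\nu(\eta,1-d])/\nu(\{\eta\})$ if $X=\eta$;
- with probability 0 otherwise.

A load $X\sim\nu$ is thus selected with probability exactly $\gamma$. Let $\mathrm{BF}_d(\nu)$ be the distribution of the load after $d$ is added to it whenever it is selected.

Let $y(z)$ be the lexicographically smallest optimal solution of $\mathrm{LP}(z)$. Let $X_{tj}$ be the load of resource $j$ just before query $t$ arrives.

> **Algorithm 2 (Best fit with reshuffling)**
>
> When query $t$ arrives:
>
> 1. Form the $2^{t-1}$ profiles that use either the sample or the real type for each earlier query, the real type for query $t$, and the sample for each later query. Let $p_{tj}$ be the average of $y_{tj}$ over these profiles.
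> 2. Consider the $2^{t-1}$ ways of swapping the sample and the real type of earlier queries, keeping the samples of queries $t,\dots,T$ fixed. For each, compute the distribution of $X_{tj}$ that this algorithm would have produced. Let $\nu_{tj}$ be the average of these distributions.
> 3. Route the query to resource $j$ with probability $p_{tj}$, and reject it with the remaining probability.
> 4. If it is routed to $j$, serve it if and only if the best-fit rule for $(\nu_{tj},d_{tj})$ selects the actual load $X_{tj}$.

**Remarks about Algorithm 2.**

1. Steps 1 and 2 use only types that have been observed. Step 2 refers only to decisions before time $t$, so the recursion ends, although it takes exponential time.
2. For fixed pairs, both $p_{tj}$ and $\nu_{tj}$ are functions of $\sigma_{\ge t}=(\sigma_t,\dots,\sigma_T)$. Moreover, $\nu_{tj}$ is the conditional distribution of $X_{tj}$ given $\sigma_{\ge t}$.
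3. The policy never exceeds a capacity. To show that it is well defined, we must prove that $\nu_{tj}(\{0\})\ge\gamma$ always holds.

### 4.2 Proof of Guarantee

For $c\in[0,1/2]$, define $f_c(x)=(3-2c-4x)\,\mathbb 1\{x>c\}$. Our invariant for a load distribution $\nu$ is

$$
\frac1\gamma\int f_c\,d\nu\ \le\ 3-6c\qquad\text{for all }c\in[0,1/2]. \tag{4}
$$

It is linear in $\nu$, so it is preserved by averaging.

**Lemma 4.** *Let $\nu$ be a finitely supported distribution on $[0,1]$ that satisfies (4) and has mean at most $\gamma$. Then $\nu(\{0\})\ge\gamma$, and $\mathrm{BF}_d(\nu)$ satisfies (4) for every $d\in(0,1]$.*

The lemma does not require the mean to remain below $\gamma$ after the update. This matters because, conditional on $\sigma_{\ge t}$, serving query $t$ can raise the mean load above $\gamma$. The bound on the mean returns once we average over $\sigma_t$.

**Theorem 2.** *For online assignment with independent queries, Algorithm 2 is well defined and uses one sample per query. Its expected reward is*

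$$
\tfrac3{10}\,\mathbb E[\mathrm{LP}(z)]\ \ge\ \tfrac3{10}\,\mathbb E[V^{\mathrm{off}}(z)].
$$

Both proofs are in Appendix B.

## 5. Extensions for Online Knapsack

### 5.1 Poisson Arrivals with Random Sizes

Suppose the queries are the points (time, reward, size) of a Poisson process on $[0,1]\times\mathbb R_+\times(0,1]$. Its intensity measure is finite and unknown, and gives zero mass to any single time. The arrival rate and the joint distribution of reward and size may vary arbitrarily over time.

**Theorem 3.** *For one knapsack under these Poisson arrivals, there is a policy with guarantee $1/3$ that uses one independent sample path of the process.*

The policy runs Algorithm 1 on the union of the sample path and the real path. A sample point may leave the plan when its time passes, and a real point may enter when it arrives. The proof is in Appendix C.1.

### 5.2 A Polynomial-time Implementation

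Computing gaps exactly requires solving knapsack problems, so we round the rewards. The rounding unit has to follow the scale of the current vector $x$, and Lemma 3 can fail when an exchange changes that unit. Choosing the unit from a sparse, randomly shifted grid makes the resulting loss small.

**Theorem 4.** *For online knapsack with fixed sizes and independent rewards, and any $\varepsilon\in(0,1/3]$, there is a single-sample policy with guarantee $1/3-2\varepsilon$ that uses $(T/\varepsilon)^{O(1/\varepsilon)}$ arithmetic operations.*

The proof is in Appendix C.2.

## 6. Concluding Remarks

With fixed sizes or Poisson arrivals, one sample gives a knapsack prophet inequality beyond the limit of the standard LP relaxation. For general online assignment, one sample comes within $0.02$ of that limit.

Several questions remain. Is $1/3$ attainable from one sample with random sizes in discrete time, or with several resources? Lemma 2 uses fixed sizes, because a real query must be able to occupy the space reserved for its sample. Can Algorithm 2 be implemented in polynomial time? Finally, what is the optimal single-sample guarantee, and is it smaller than the optimal guarantee with known distributions?

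# Appendix: Proofs of Lemmas, Propositions and Theorems

## A. Proofs in Section 3

### A.1 Proof of Lemma 1

The claim is trivial if $P(x)=0$, so scale $x$ to have $P(x)=1$. List the sets with positive gap as $A_1\prec\dots\prec A_k$. Put $v_i=x(A_i)$ and $v_0=0$. Then $v_0<v_1<\dots<v_k=1$ and $g(x,A_i)=v_i-v_{i-1}$.

Both $v_i$ and $2(v_i-v_{i-1})v_i$ are at least $v_i^2-v_{i-1}^2$. Therefore

$$
w(x,A_i)\,v_i=\tfrac13\min\{v_i,\ 2(v_i-v_{i-1})v_i\}\ \ge\ \tfrac13\,(v_i^2-v_{i-1}^2).
$$

Summing over $i$ gives $1/3$. ∎

### A.2 Proof of Lemma 2

**The distribution of the state is preserved.** Represent the state as $(\xi,S)$, where the current reward vector is $x(\xi)$. Initially $\xi=\sigma$, so the state has distribution

$$
\pi(\xi,S)=2^{-T}\,w(x(\xi),S).
$$

Coordinate $t$ is untouched before step $t$. At that step, the real reward is therefore the member of pair $t$ that $\xi_t$ does not indicate. So step $t$ is a Markov transition on $(\xi,S)$.

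If $l_t=h_t$, the state does not change. Otherwise, fix $\xi_{-t}$ and $A\not\ni t$, and put

$$
a^L=w(x^L,A+t),\qquad a^H=w(x^H,A+t),\qquad b^L=w(x^L,A),\qquad q=\min\{a^H,b^L\}.
$$

The states $(x^L,A+t)$ and $(x^H,A)$ make no proposal. The states $(x^L,A)$ and $(x^H,A+t)$ propose each other, and under $\pi$ the probability flow in each direction is $2^{-T}q$. Hence the state has distribution $\pi$ before every step.

**The reward of query $t$.** Suppose $l_t<h_t$. For the fixed $\xi_{-t}$ and $A$, the query is served in exactly three situations.

| State before step $t$ | Outcome | Probability times $2^T$ | Real reward |
|---|---|---|---|
| $(x^L,A+t)$ | no proposal | $a^L$ | $h_t$ |
| $(x^L,A)$ | proposal accepted | $q$ | $h_t$ |
| $(x^H,A+t)$ | proposal refused | $a^H-q$ | $l_t$ |

The corresponding contribution of query $t$ to the first term of (3) is $2^{-T}(l_ta^L+h_ta^H)$. The collected reward exceeds this by $2^{-T}$ times

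$$
h_ta^L+h_tq+l_t(a^H-q)-l_ta^L-h_ta^H=(h_t-l_t)\big(a^L-(a^H-b^L)^+\big).
$$

If $l_t=h_t$, the two contributions are equal. Summing over $A$, $\xi_{-t}$ and $t$ gives (3). ∎

### A.3 Proof of Lemma 3

Write $\Delta_t=G-D$, where

$$
G=\sum_{A\not\ni t}w(x^L,A+t),\qquad D=\sum_{A\not\ni t}\big(w(x^H,A+t)-w(x^L,A)\big)^+.
$$

Let $\mathcal F$ be the family of nonempty feasible sets that avoid $t$. Let $\mathcal A\subseteq\mathcal F$ consist of those $A$ for which $A+t$ is feasible. Only sets in $\mathcal A$ contribute to $D$. Indeed, infeasible sets have weight 0, and the term for $A=\emptyset$ vanishes because $w(x^H,\{t\})\le1/3\le w(x^L,\emptyset)$.

The vectors $x^L$ and $x^H$ agree on sets avoiding $t$, and we write $x(A)$ for the common reward. For $A\in\mathcal F$, define the gap in the absence of query $t$:

$$
g_0(A)=\Big(x(A)-\max_{B\prec A,\ t\notin B}x(B)\Big)^+ .
$$

Then

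$$
g(x^L,A)\le g_0(A),\qquad g(x^H,A+t)\le g_0(A). \tag{5}
$$

The first inequality holds because $g$ takes its maximum over more sets. For the second, (1) shows that each competitor $B$ of $A$ gives a competitor $B+t$ of $A+t$ with the same difference in reward.

Let $P=P(x^L)$, so that $P\le P(x^H)$. Among the sets avoiding $t$, both $\mathcal F\cup\{\emptyset\}$ and $\mathcal A\cup\{\emptyset\}$ are initial segments of $\prec$. The sum of $g_0$ over an initial segment is the largest reward in that segment. Since $t$ can be added to any set in $\mathcal A\cup\{\emptyset\}$, we get

$$
\sum_{A\in\mathcal F}g_0(A)\le P,\qquad \sum_{A\in\mathcal A}g_0(A)\le P-l_t. \tag{6}
$$

If $P=0$, then (5) and (6) give $D=0$. Assume $P>0$, and let $\phi(u)=\min\{1/3,\,2u/(3P)\}$. By (5) and $P\le P(x^H)$,

$$
D\le\sum_{A\in\mathcal A}\big[\phi(g_0(A))-\phi(g(x^L,A))\big]\le\frac2{3P}\sum_{A\in\mathcal A}\big[g_0(A)-g(x^L,A)\big]. \tag{7}
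$$

*Case 1: $g(x^L,A+t)>P/2$ for some $A\not\ni t$.* This set has weight $1/3$, so $G\ge1/3$. Since $A\prec A+t$, its gap is at most $l_t$, and hence $l_t>P/2$. By (6) and (7),

$$
D\le\frac{2(P-l_t)}{3P}<\frac13\le G.
$$

*Case 2: $g(x^L,A+t)\le P/2$ for all $A\not\ni t$.* Every weight in $G$ then equals $2/(3P)$ times its gap. All the gaps of $x^L$ sum to $P$, so (6) gives

$$
G=\frac2{3P}\Big(P-\sum_{A\in\mathcal F}g(x^L,A)\Big)\ge\frac2{3P}\sum_{A\in\mathcal F}\big[g_0(A)-g(x^L,A)\big].
$$

Each summand is nonnegative by (5), and $\mathcal A\subseteq\mathcal F$. So $G\ge D$ by (7). ∎

### A.4 Proof of Proposition 1

First come $k^2$ small queries of size $1/k^2$. Each has reward $1/k$ with probability $1/k$, and reward 0 otherwise. Their total expected reward is 1. Next comes a query of size 1 and reward 1. The last query has size 1, and has reward $k$ with probability $1/k$ and reward 0 otherwise.

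Mix the set of all small queries, the middle query alone, and the last query alone, with probabilities $1/k$, $1-2/k$ and $1/k$. These marginals allow the relaxation to serve every small query and the last query whenever their rewards are positive. So $\mathrm{UP}^*\ge1+(1-2/k)+1$.

Once a policy serves a small query, neither query of size 1 fits. By independence, its conditional expected total reward is then at most $1/k+1$. If it serves no small query, it must choose between the last two queries, each worth 1 in expectation. ∎

## B. Proofs in Section 4

### B.1 Proof of Lemma 4

Let $\mu=\nu/\gamma$, so that $\int x\,d\mu\le1$. For $c\in[0,1/2]$, inequality (4) gives $(3-2c)\,\mu(c,1]\le3-6c+4$, that is,

$$
\mu(c,1]\le2+\frac{1-2c}{3-2c}. \tag{8}
$$

At $c=0$ this says $\nu(0,1]\le7\gamma/3=7/10$. Hence $\nu(\{0\})\ge\gamma$, and best fit is defined.

Fix $d\in(0,1]$ and $c\in[0,1/2]$, and put $e=1-d$. Let $\kappa\le\mu$ be the selected part of $\mu$. It has total mass 1 and is supported on $[\eta,e]$. We must show that

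$$
I:=\frac1\gamma\int f_c\,d\,\mathrm{BF}_d(\nu)=\int f_c\,d(\mu-\kappa)+\int f_c(x+d)\,d\kappa(x)
$$

is at most $3-6c$.

If $\eta>c$, all the selected mass moves upward within $(c,1]$, where $f_c$ is decreasing. Then $I\le\int f_c\,d\mu\le3-6c$.

Suppose now that $\eta\le c$. All the mass in $(c,e]$ is selected, so $I=I_1+I_2$ with

$$
I_1=\int_{x>\max\{c,e\}}f_c\,d\mu,\qquad I_2=\int f_c(x+d)\,d\kappa(x).
$$

We always have $I_2\le3-6c$. If $d>c$, we have the stronger bound $I_2\le3-2c-4d$.

*Case 1: $d\le c$.* For $x>e\ge1-c$ we have $f_c(x)\le2c-1\le0$. So $I_1\le0$ and $I\le3-6c$.

*Case 2: $c<d\le1/2$.* For $x>e\ge1/2$,

$$
f_c(x)\le x\Big(\frac{3-2c}{e}-4\Big)=x\,\frac{4d-2c-1}{1-d}\le x\,\frac{2(d-c)}{1-d}\le4(d-c)\,x.
$$

Thus $I_1\le4(d-c)$, and $I\le4(d-c)+3-2c-4d=3-6c$.

*Case 3: $d>1/2$ and $e\le c$.* Here $I_1=\int f_c\,d\mu\le3-6c$. Since $d\ge1-c$, we have $I_2\le2c-1\le0$.

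*Case 4: $d>1/2$ and $c<e$.* Now $e<1/2$, and $f_c=f_e+2(e-c)$ on $(e,1]$. Apply (4) and (8) at $e$, and use $2(e-c)\le3-2e$:

$$
\begin{aligned}
I_1&\le3-6e+2(e-c)\Big(2+\frac{1-2e}{3-2e}\Big)\\
&\le3-6e+4(e-c)+(1-2e)=4(d-c).
\end{aligned}
$$

As in Case 2, $I\le3-6c$. ∎

### B.2 Proof of Theorem 2

Fix the pairs. Write $r_{tj}^b$ and $d_{tj}^b$ for the entries of $z_t^b$. Let $Y_{tj}$ indicate that resource $j$ serves query $t$.

**Service probabilities.** Suppose that the algorithm is well defined through step $t$ for every $\sigma$. Given $\sigma_{\ge t}$, the routing probabilities are fixed and the routing uses fresh randomness, so it is independent of $X_{tj}$. The conditional distribution of $X_{tj}$ is $\nu_{tj}$. Therefore

$$
\mathbb E[Y_{tj}\mid\sigma_{\ge t}]=\gamma\,p_{tj}=\gamma\,\mathbb E_{\xi_{<t}}\big[y_{tj}\big(z(\xi_{<t},1-\sigma_t,\sigma_{>t})\big)\big],
$$

where $\xi_{<t}$ is uniform. Multiply by $\psi(1-\sigma_t)$, for any function $\psi$ on $\{0,1\}$, and average over $\sigma_t$. Since $1-\sigma_t$ is also a fair bit,

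$$
\mathbb E\big[\psi(1-\sigma_t)\,Y_{tj}\mid\sigma_{>t}\big]=\gamma\,\mathbb E\big[\psi(\sigma_t)\,y_{tj}(z(\sigma))\mid\sigma_{>t}\big]. \tag{9}
$$

**The algorithm is well defined.** We prove by induction on $t$ that, for every $\sigma$, steps $1,\dots,t-1$ are well defined and each $\nu_{tj}$ satisfies (4). For $t=1$ the load is 0, so (4) holds.

Assume the claim for $t$. For each $\tau<t$, apply (9) with $\psi(b)=d_{\tau j}^b$. The bits $\sigma_{\ge t}$ are among the bits $\sigma_{>\tau}$, so the tower property gives

$$
\mathbb E[X_{tj}\mid\sigma_{\ge t}]=\gamma\,\mathbb E\Big[\sum_{\tau<t}d_{\tau j}^{\sigma_\tau}\,y_{\tau j}(z(\sigma))\ \Big|\ \sigma_{\ge t}\Big]\le\gamma .
$$

The inequality is the capacity constraint of $\mathrm{LP}(z(\sigma))$. Thus Lemma 4 applies to $\nu_{tj}$, and step $t$ is well defined.

Given $\sigma_{\ge t}$, the next load $X_{t+1,j}$ has distribution

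$$
(1-p_{tj})\,\nu_{tj}+p_{tj}\,\mathrm{BF}_d(\nu_{tj}),\qquad\text{where } d=d_{tj}^{1-\sigma_t}.
$$

This distribution satisfies (4), by Lemma 4 and linearity. Its average over $\sigma_t$ is $\nu_{t+1,j}$, which therefore satisfies (4) as well. This completes the induction.

**The reward.** Apply (9) with $\psi(b)=r_{tj}^b$, take expectations, and sum over $t$ and $j$. The expected reward is $\gamma\,\mathbb E_\sigma[\mathrm{LP}(z(\sigma))]$. Averaging over the pairs proves the theorem. ∎

## C. Proofs in Section 5

### C.1 Proof of Theorem 3

The union of the real path and the sample path is a Poisson process with twice the intensity. Almost surely it is finite and its times are distinct. Conditional on the union, each point is independently real or sampled with probability $1/2$.

Condition on the union and label its points in time order. Regard a point with reward $r$ and size $d$ as a query with fixed size $d$ and reward pair $\{r,0\}$. A sample point has sample reward $r$ and real reward 0, and a real point has the reverse. This is an instance with fixed pairs and independent fair bits, and it has the same prophet as the Poisson instance. By Lemmas 1–3, Algorithm 1 has guarantee $1/3$ on it.

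It remains to check that the algorithm can run without knowing the future real points. These are queries with $x_t=0$. Such a query has no effect on the weights, for the following reasons.

- A set $A$ containing it has gap 0, because $A-t\prec A$ has the same reward.
- Deleting it from a competitor $B\prec A$ gives another competitor with the same reward, so the other gaps do not depend on it.
- The order on the remaining sets depends only on their sizes and on the relative times of their points.

Every weight can therefore be computed from the sample path and the real points seen so far. The policy performs the step for a sample point at that point's time, which it knows in advance. A sample point that stays in the plan earns nothing and only reserves space. ∎

### C.2 Proof of Theorem 4

**The policy.** Let $Q=(T/\varepsilon)^{1/\varepsilon}$, and draw $\omega$ uniformly from $[0,1)$ once at the start. For $x\ne0$, let $M(x)=\max_t x_t$. Let $\delta(x)$ be the largest number of the form $Q^{k+\omega}$, with $k\in\mathbb Z$, that is at most $\varepsilon M(x)/T$. Obtain $\hat x$ by rounding every coordinate of $x$ down to a multiple of $\delta(x)$. For $x=0$, put $\hat x=0$. Run Algorithm 1 with the weights $\hat w(x,\cdot)=w(\hat x,\cdot)$.

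**Running time.** The coordinates of $\hat x/\delta(x)$ are integers of size at most $QT/\varepsilon$. The order $\prec$ compares additive quantities lexicographically. The usual dynamic program over total reward therefore finds the first set attaining each total. Every set with a positive gap is on this list. So $\hat w(x,\cdot)$ can be computed in $(T/\varepsilon)^{O(1/\varepsilon)}$ operations, and the policy needs at most $T+1$ such computations.

**The first term of (3).** We have $P(x)\ge M(x)$, so $P(\hat x)\ge P(x)-T\delta(x)\ge(1-\varepsilon)P(x)$. By Lemma 1 and $x\ge\hat x$, the first term is at least $\frac{1-\varepsilon}3\,\mathbb E_\sigma[P(x(\sigma))]$.

**The second term of (3).** Fix $t$ and $\xi_{-t}$ with $l_t<h_t$, and let $\hat\Delta$ be expression (2) for the weights $\hat w$. We always have $\hat\Delta\ge-1$.

If $\delta(x^L)=\delta(x^H)$, the rounded vectors agree outside coordinate $t$, and Lemma 3 gives $\hat\Delta\ge0$. In particular, $\hat\Delta\ge0$ unless $t$ is the unique largest coordinate of $x^H$.

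Suppose that it is, and let $M'=\max_{s\ne t}x^H_s$, with $M'=0$ if $T=1$. We claim that $\mathbb E_\omega[\hat\Delta]\ge-\varepsilon$.

*Case 1: $M'>\varepsilon h_t/T$.* Then $M(x^H)/M(x^L)<T/\varepsilon$. The two rounding units differ with probability at most $\log_Q(T/\varepsilon)=\varepsilon$, which proves the claim.

*Case 2: $M'\le\varepsilon h_t/T$.* The term $A=\emptyset$ of (2) is nonnegative, as in Appendix A.3. Apply the second inequality of (5) to $\hat x^H$. It shows that the gaps of the sets $A+t$ with $A\ne\emptyset$ sum to at most $TM'\le\varepsilon h_t$. Also, $P(\hat x^H)\ge(1-\varepsilon)h_t\ge2h_t/3$. These sets therefore have total weight at most $\varepsilon$, and $\hat\Delta\ge-\varepsilon$.

Charge the expected loss, which is at most $2^{-T}\varepsilon h_t$, to the bit vector $\xi$ that extends $\xi_{-t}$ and has $x(\xi)=x^H$. A vector has at most one unique largest coordinate, so each $\xi$ is charged at most once. Moreover, $h_t\le P(x(\xi))$. The second term of (3) is therefore at least $-\varepsilon\,\mathbb E_\sigma[P(x(\sigma))]$ in expectation over $\omega$.

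The guarantee is at least $(1-\varepsilon)/3-\varepsilon\ge1/3-2\varepsilon$. ∎
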